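\documentclass[reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathsf{I}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title[]{Regularizing random points\\ with limited memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bilyk and Steinerberger showed that deleting at most $m$ of $n$ independent uniform points in $[0,1]$, as they arrive, can lower their discrepancy to $\mathcal{O}(\log(n)/m)$. Their procedure stores one counter per bin. We determine what an arbitrary online procedure can achieve with a given memory. In fixed dimension $d$, with $\sqrt n \le m \le n/2$ deletions and
$S = k \log\left( (n/m) (\log k)^{d-1}\right)$ bits, where $k \geq 3$, the optimal expected star-discrepancy has order
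$$ \frac{(\log k)^{d-1/2}}{\sqrt{nk}},$$
provided that $S \geq 10 \log n$ and that $k \log k \le m^2/n$ (if $d=1$) or $k (\log n)^{2d+3} \le m^2/n$ (if $d \geq 2$). For $d=1$ and $n^{0.51} \le m \le n/2$, the number of bits needed to reach the bound of Bilyk and Steinerberger has order $m^2 \log(n/m)/(n \log n)$. In this range their procedure uses optimal memory, up to a constant, whenever $m \le n/\log n$.
\end{abstract}
\maketitle

\section{Introduction and Results}
\subsection{Problem.} Let $x_1, \dots, x_n$ be independent and uniformly distributed in $[0,1)^d$. The regularity of a finite set $Y$ is measured by its star-discrepancy
$$ D(Y) = \sup_{z \in [0,1]^d} \left| \frac{\# (Y \cap [0,z))}{\# Y} - |[0,z)| \right|, \qquad [0,z) = \prod_{i=1}^d [0,z_i),$$
which for $d=1$ is the Kolmogorov-Smirnov statistic. For the full sample it has size about $n^{-1/2}$. Bilyk and Steinerberger \cite{BS} proved that, for $d=1$ and $m \le 0.001n$, one can delete at most $m$ points so that the remaining set satisfies
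\begin{equation}\label{e.BS}
D(Y) \le 100 \frac{\log n}{m}
\end{equation}
with high probability. Their procedure is online. It divides $[0,1]$ into $k \approx m^2/(n \log n)$ bins and closes each bin once a quota is reached, which leaves an error of order $\sqrt{\log(n)/(nk)}$. It remembers nothing about the past except $k$ counts, but $k$ has to be large: gaining a factor of $10$ takes about $100$ times as many bins. Could a different procedure, not based on bins, do substantially more with the same memory?

\subsection{Results.} An \emph{$(m,S)$-rule} has a memory state $M_t$ that takes at most $2^S$ values. The state $M_0$ is fixed. On seeing $x_t$, the rule computes
$$ (a_t, M_t) = \Phi_t(M_{t-1}, x_t, \omega), \qquad a_t \in \{0,1\},$$
where the $\Phi_t$ are arbitrary measurable maps and $\omega$ is an independent random seed. The output is $Y = \{x_t : a_t = 1\}$, and we require $\# Y \geq n-m$. The rule knows $n$ and $t$, sees $x_t$ exactly, and has unlimited randomness and computing power. It pays only for the $S$ bits carried from one point to the next.

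Throughout, $d$ is fixed, $m$ is an integer with $\sqrt n \le m \le n/2$, and logarithms are natural. We write the memory in terms of a real parameter $k \geq 3$ as
\begin{equation}\label{e.S}
S = k \log\left( \frac{n}{m} (\log k)^{d-1} \right).
\end{equation}
The main result is the following lower bound.

\begin{thm}\label{t.lower}
For every $d \geq 1$ there are $c_d>0$ and $n_d$ with the following property. If $n \geq n_d$ and $k (\log k)^d \le m$, then every $(m,S)$-rule satisfies
$$ D(Y) \geq c_d \frac{(\log k)^{d-1/2}}{\sqrt{nk}} \qquad \mbox{with probability at least } \frac15.$$
\end{thm}

This has the correct order, including all logarithms, until $k$ comes close to $m^2/n$.

\begin{thm}\label{t.upper}
Suppose that $S \geq 10 \log n$ and that
$$ k \log k \le \frac{m^2}{n} \quad \mbox{if } d=1, \qquad \qquad k (\log n)^{2d+3} \le \frac{m^2}{n} \quad \mbox{if } d \geq 2.$$
Then there is an $(m,S)$-rule with
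$$ \E\, D(Y) \le C_d \frac{(\log k)^{d-1/2}}{\sqrt{nk}}.$$
\end{thm}

The hypotheses of Theorem \ref{t.upper} imply $k (\log k)^d \le m$, so in this range the two theorems determine the optimal expected discrepancy up to constants. One may think of $k$ as the number of counters that a rule can afford, and of the logarithm in \eqref{e.S} as the price of a counter. The price falls as more deletions are allowed. On the line it is of order $\log n$ when $m = n^{0.9}$ and is bounded when $m = 0.001n$. For $d \geq 2$ it never falls below order $\log\log k$.

For $d=1$ the range of Theorem \ref{t.upper} extends to discrepancy of order $(\log k)/m$. This allows us to identify the cost of \eqref{e.BS}.

\begin{corollary}
Let $d=1$, fix $\gamma>0$, and let $n^{1/2+\gamma} \le m \le n/2$ with $n$ large. The least memory with which an online rule deleting at most $m$ points achieves \eqref{e.BS} with probability at least $0.9$ is, up to factors depending only on $\gamma$,
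$$ \frac{m^2}{n} \cdot \frac{\log (n/m)}{\log n} \qquad \mbox{bits.}$$
\end{corollary}
\begin{proof}
Take $k = \kappa m^2/(n \log n)$ with a small constant $\kappa>0$. For large $n$ we have $\log k \geq \gamma \log n$ and $k \log k \le m$. By Theorem \ref{t.lower}, a rule with $k \log(n/m)$ bits has $D(Y) \geq c_1 \sqrt{\gamma/\kappa}\, (\log n)/m$ with probability at least $1/5$. This violates \eqref{e.BS} if $\kappa$ is small. A matching rule is given at the end of \S \ref{s.pacing}.
\end{proof}

The counters of \cite{BS}, stored in the obvious way, take about $\log(n/m) + \log\log n$ bits each. For $n^{1/2+\gamma} \le m \le n/\log n$, no online procedure can therefore achieve \eqref{e.BS} with asymptotically less memory. For $m = 0.001 n$ one can save a factor of order $\log\log n$ and no more.

\subsection{Related results.} Online thinning for discrepancy goes back to Dwivedi, Feldheim, Gurel-Gurevich and Ramdas \cite{DFGR}, whose Haar strategy achieves discrepancy $\mathcal{O}(\log^{2d+1}(n)/n)$. Ezeunala, Jha and Jiang \cite{EJJ} lowered the exponent to $d+1$. Smirnov and Vershynin \cite{SV} introduced a two-sample version, for which Lei \cite{Lei} proved lower bounds and, in several cases, matching upper bounds. None of these works restricts the memory. The algorithms in \cite{DFGR, SV} are stated to use $\mathcal{O}(n \log^d n)$ space, and we know of no earlier lower bound on the space needed to reduce the star-discrepancy by thinning. Theorem \ref{t.lower} shows that, in our model, discrepancy $(\log n)^{\mathcal{O}(1)}/n$ requires $n/(\log n)^{\mathcal{O}(1)}$ bits.

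Alon, Gurel-Gurevich and Lubetzky \cite{AGL} proved memory lower bounds for the maximal load in balls-and-bins allocation. Closest in method is the work of Braverman, Garg and Woodruff \cite{BGW} on the coin problem, see also \cite{BGL}: computing the majority of $n$ fair bits with probability close to $1$ takes order $\log n$ bits, and $k \le n^{c}$ simultaneous instances take order $k \log n$. We use their way of measuring information. Their bounds do not carry over to rules that may delete, since Theorem \ref{t.upper} shows that such rules can manage with $\mathcal{O}(1)$ bits per counter.

The proof of Theorem \ref{t.lower} also uses test functions in the style of Roth \cite{Roth}, the cut-and-paste property from communication complexity, and a Riesz product. Riesz products were brought into discrepancy theory by Hal\'asz \cite{Hal}; ours runs over blocks of time instead of shapes of boxes. Second moment arguments related to the one in \S \ref{s.conclusion} appear in recent work on the Brownian sheet \cite{BNU} and in \cite{Lei}. The rate $k^{-1/2} (\log k)^{d-1/2}$ is also that of the best $k$-term series approximation of the Brownian sheet, found by K\"uhn and Linde \cite{KL}. The rules in Theorem \ref{t.upper} are modifications of those in \cite{BS} and \cite{DFGR}; the new point there is the control of their memory.

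\section{Proof of Theorem \ref{t.lower}}
There are four steps.

\begin{enumerate}
\item \textit{Testing.} To a block of points we attach a function $F$ that is large at the points of the block and small at a typical location.
\item \textit{Cutting.} We cut time into blocks so that the state at the end of a block knows little about most of its points. The block length comes from Hardy's inequality, which is the source of the logarithm in \eqref{e.S}.
\item \textit{Resampling.} We draw a second sample that passes through the same states at the ends of all blocks. The functions $F$ distinguish the two samples, even after the deletions.
\item \textit{Conclusion.} Blocks can be exchanged between the samples without affecting the decisions. A Riesz product shows that a random exchange produces a large discrepancy.
\end{enumerate}

By conditioning on $\omega$ we may assume that the rule is deterministic. Put $\varepsilon = m/n$ and $L = S/k$. We use a small constant $0<\eta \le 1/8$ and then a large constant $\ell_0$, both depending only on $d$. The letters $c,C$ denote positive constants depending only on $d$. Before \S \ref{s.conclusion} they do not depend on the choice of $\eta$ and $\ell_0$.

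\subsection{Testing.} Let $\mathcal{R}$ be the family of dyadic boxes of volume $2^{-\ell}$ in $[0,1)^d$. They come in $q = \binom{\ell+d-1}{d-1}$ shapes, the boxes of each shape tile the cube, and there are $K = q 2^{\ell}$ boxes in total. We take the least $\ell \geq \ell_0$ with
\begin{equation}\label{e.K}
K \geq k/\eta^2.
\end{equation}
Once $\eta$ and $\ell_0$ are fixed, $K$ is comparable to $k$ and $\ell$ to $\log k$. Since $m \geq \sqrt n$ and $k (\log k)^d \le m$, we have $K \le m$ for large $n$. Define
$$ c_0 = \frac{(1000d)^{-d}}{16}, \qquad \lambda_0 = \begin{cases} 300/c_0 & \mbox{if } d=1,\\ \frac12 (\ell+1)^{2-d} & \mbox{if } d \geq 2, \end{cases} \qquad w = q \lambda_0, \qquad P = \frac{w}{\varepsilon}.$$
For $d \geq 2$ we have $c \ell \le w \le \ell$ and $\log k \le \log K \le C \ell$. If $\ell_0$ is large, then in every dimension
\begin{equation}\label{e.w}
w \geq 300/c_0 \qquad \mbox{and} \qquad L \le C \log P.
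\end{equation}
Let $N(x,y)$ be the number of boxes in $\mathcal{R}$ that contain both $x$ and $y$.

\begin{lemma}\label{l.overlap}
For every $x$ we have $\int N(x,y)^2 e^{\lambda_0 N(x,y)} \, dy \le C q 2^{-\ell}$.
\end{lemma}
\begin{proof}
For $d=1$, the function $N(x,\cdot)$ is the indicator of an interval of length $2^{-\ell}$. Let $d \geq 2$ and let $y$ be uniform. Let $s_i$ be the number of leading binary digits shared by the $i$-th coordinates of $x$ and $y$, and put $s = s_1 + \dots + s_d - \ell$. The $s_i$ are independent with $\PP(s_i = j) = 2^{-j-1}$. Thus, for $j \geq 0$,
$$ \PP(s=j) \le \binom{\ell+j+d-1}{d-1} 2^{-\ell-j} \le q (j+1)^{d-1} 2^{-\ell-j}.$$
Now $N(x,y)$ counts the integer vectors $(r_i)$ with $0 \le r_i \le s_i$ and $\sum r_i = \ell$. It vanishes if $s<0$, and otherwise it is at most $\min(s+1,\ell+1)^{d-1}$. In the latter case $\lambda_0 N \le (s+1)/2$. The integral is therefore at most
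$$q 2^{-\ell} \sum_{j \geq 0} (j+1)^{3(d-1)} e^{(j+1)/2} 2^{-j},$$
and the series converges because $\sqrt e < 2$.
\end{proof}

For a dyadic interval $I$ we use three functions supported on $I$. The Haar function $h_I$ takes the values $1,-1$ on the two halves of $I$. The function $\psi_I$ takes the values $-1,1,1,-1$ on its four quarters. Finally,
$$ \Lambda_I(x) = \frac{4}{|I|} \int_x^1 \psi_I(z) \, dz$$
is piecewise linear with values $0,1,0,-1,0$ at the endpoints of the quarters. For $R \in \mathcal{R}$, let $h_R, \psi_R, \Lambda_R$ be the corresponding tensor products. Then $\int \Lambda_R = 0$ and $h_R \Lambda_R = |\Lambda_R| \le \one_R$. Since $\int z \psi_I(z)\, dz = 0$, we also have
\begin{equation}\label{e.dual}
\int \left( \one_{[0,z)}(x) - |[0,z)| \right) \psi_R(z) \, dz = 4^{-d} 2^{-\ell} \Lambda_R(x).
\end{equation}

Let $B$ be a block length, to be chosen in the next step, and put $b = B 2^{-\ell}$, so that
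$$ \sqrt{bq} = q \sqrt{B/K}.$$
Let $T(u) = \max(-\tau, \min(u,\tau))$ be the truncation at height $\tau = 1 + 40 \sqrt b$. To a list of at most $B$ points $y_i$ we associate
\begin{equation}\label{e.F}
u_R = \sum_i h_R(y_i), \qquad v_R = T(u_R), \qquad F = \sum_{R \in \mathcal{R}} v_R \Lambda_R, \qquad U = \sum_{R \in \mathcal{R}} v_R \psi_R.
\end{equation}

\begin{lemma}\label{l.moments}
Let the $y_i$ be independent and uniform. Then the $v_R$ are centered and pairwise uncorrelated, with $\E v_R^2 \le b$. For every $x$ and every $|\lambda| \le \lambda_0$,
$$ \E F(x)^2 \le bq \qquad \mbox{and} \qquad \E e^{\lambda F(x)} \le e^{C \lambda^2 bq}.$$
\end{lemma}
\begin{proof}
Each $u_R$ is symmetric with variance at most $b$, and $T$ is an odd contraction. For the correlations we use a symmetry, as in \cite{EJJ}. If $R \neq R'$, their sides $I, I'$ in some coordinate are different, say with $|I| \le |I'|$. Then $h_{I'}$ is constant on $I$. Exchanging the halves of $I$ in that coordinate preserves the measure, changes the sign of $h_R$ and fixes $h_{R'}$. Hence $\E v_R v_{R'} = 0$, and the bound on $\E F(x)^2$ follows.

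Let $F^{(i)}$ be formed without $y_i$. Then $|F(x) - F^{(i)}(x)| \le N(x,y_i)$. Since $F^{(i)}$ does not depend on $y_i$, the $i$-th increment of the Doob martingale of $F(x)$, given $y_1, \dots, y_{i-1}$, has the form $f(y_i) - \int f$ with $|f| \le N(x, \cdot)$. By Lemma \ref{l.overlap},
$$ \log \int e^{\lambda (f - \int f)} \le \int \left( e^{\lambda f} - 1 - \lambda f \right) \le \lambda^2 \int N(x,y)^2 e^{\lambda_0 N(x,y)} \, dy \le C \lambda^2 q 2^{-\ell}.$$
There are at most $B$ increments.
\end{proof}

We write $\I$ for mutual information and $\Ent$ for entropy. The next lemma says that it takes information about the $y_i$ to find a location where $F$ is large.

\begin{lemma}\label{l.info}
Let the $y_i$ be independent and uniform. Let $W$ be a random variable that determines the $y_i$ and a number $\zeta \in \{-1,0,1\}$. If $x$ is uniformly distributed and $\I(x;W) \le \iota$, then
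$$ \E \left[ \zeta F(x) \right] \le C \sqrt{bq \iota} + \iota/\lambda_0.$$
\end{lemma}
\begin{proof}
We may assume that $\iota>0$. For $0 < \lambda \le \lambda_0$, the variational formula for relative entropy gives
$$ \lambda \, \E[\zeta F(x)] \le \I(x;W) + \log \E \int e^{\lambda \zeta F(y)} \, dy.$$
Since $\int F = 0$, both $\int e^{\lambda F}$ and $\int e^{-\lambda F}$ are at least $1$. Therefore
$$ \E \int e^{\lambda \zeta F} \le \E \int e^{\lambda F} + \E \int e^{-\lambda F} - 1 \le 2 e^{C \lambda^2 bq} - 1 \le e^{2C \lambda^2 bq}.$$
Now take $\lambda = \min(\lambda_0, \sqrt{\iota/(bq)})$.
\end{proof}

\subsection{Cutting.} Write $x_{<t} = (x_1, \dots, x_{t-1})$. Following \cite{BGW}, we measure what the rule knows about $x_t$ at a time $r \geq t$ by
$$ \iota(t,r) = \I(x_t; M_r \mid x_{<t}).$$
By the chain rule,
\begin{equation}\label{e.chain}
\sum_{t \le r} \iota(t,r) \le \Ent(M_r) \le S \qquad \mbox{for every } r.
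\end{equation}

\begin{lemma}\label{l.cut}
There are an integer $B$ with $1 \le B \le \eta K/\sqrt{\varepsilon}$ and consecutive blocks of $B$ indices whose union $\mathcal{T} \subset \{1, \dots, n\}$ has at least $3n/4$ elements, such that
$$ \sum_{t \in \mathcal{T}} \sqrt{\iota_t} \le C \eta n \sqrt{K/B} \qquad \mbox{and} \qquad \sum_{t \in \mathcal{T}} \iota_t \le C \eta w n.$$
Here $\iota_t = \iota(t,r)$, where $r$ is the last index of the block containing $t$.
\end{lemma}
\begin{proof}
Put $B_1 = \eta K/\sqrt{\varepsilon}$ and $B_0 = B_1/(2P^{1/4})$. Since $K \le m$, we have
\begin{equation}\label{e.B}
B_1 \le \eta n \sqrt{\varepsilon} \le n/8.
\end{equation}
Moreover $B_0 \geq \eta 2^{\ell-1} w^{-1/4} \geq 1$ if $\ell_0$ is large. The sum of $1/B$ over the integers in $[B_0,B_1]$ is thus at least $\log(B_1/(2B_0)) = \frac14 \log P$. For $1 \le s \le n$ let
$$ g_s = \frac1n \sum_{r=s}^n \iota(r-s+1,r).$$
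By \eqref{e.chain} we have $\sum_s g_s \le S$, so Hardy's inequality gives
$$ \sum_{B=1}^n \left( \frac1B \sum_{s=1}^B \sqrt{g_s} \right)^2 \le 4S.$$
It follows from \eqref{e.K} and \eqref{e.w} that some integer $B \in [B_0,B_1]$ satisfies
$$ B \left( \frac1B \sum_{s=1}^B \sqrt{g_s} \right)^2 \le \frac{16 kL}{\log P} \le C \eta^2 K.$$
For each residue class modulo $B$, consider the blocks $(r-B,r]$ with $r \in [B,n]$ in that class. They miss fewer than $2B \le n/4$ indices. By the Cauchy-Schwarz inequality, the average of $\sum_{t \in \mathcal{T}} \sqrt{\iota_t}$ over the $B$ classes is
$$ \frac1B \sum_{s=1}^B \sum_{r=B}^n \sqrt{\iota(r-s+1,r)} \le \frac nB \sum_{s=1}^B \sqrt{g_s} \le C \eta n \sqrt{K/B}.$$
Choose a class for which the sum is at most this average. For the second claim we apply \eqref{e.chain} to each block and use $\sqrt{\varepsilon} \le w P^{-1/2}$ together with \eqref{e.K} and \eqref{e.w}:
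\[ \sum_{t \in \mathcal{T}} \iota_t \le \frac{nS}{B_0} = \frac{2 n kL P^{1/4} \sqrt{\varepsilon}}{\eta K} \le 2 \eta w n L P^{-1/4} \le C \eta w n. \qedhere \]
\end{proof}

\subsection{Resampling.} Denote the blocks of Lemma \ref{l.cut} by $(r_{j-1},r_j]$, $1 \le j \le J$. Together with $(0,r_0]$ and $(r_J,n]$ they divide the sample $X = (x_1, \dots, x_n)$ into segments numbered $0, \dots, J+1$. Let
$$ \mathcal{M} = (M_{r_0}, \dots, M_{r_J}).$$
Prescribing $\mathcal{M}$ imposes a separate condition on each segment but the last: it has to carry the rule from one given state to another. The segments are therefore independent given $\mathcal{M}$.

Let $X'$ be a conditionally independent copy of $X$ given $\mathcal{M}$. It is again a sample of $n$ independent uniform points, and we write $a_t'$ for the decisions of the rule on it. The pair has the following \emph{exchange property}: swapping any fixed collection of segments between $X$ and $X'$ preserves the law of $(X,X')$ and does not change the decision made about any point.

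Let $F_j$ and $U_j$ be the functions \eqref{e.F} formed from all the points of $X$ in block $j$, deleted or not. Let $j(t)$ be the block containing $t$, and put
$$ \Gamma = \sum_{t \in \mathcal{T}} \left( a_t F_{j(t)}(x_t) - a_t' F_{j(t)}(x_t') \right).$$

\begin{lemma}\label{l.gamma}
If $\eta$ is small enough, then $\PP(\Gamma \geq c_0 qn) \geq 0.96$.
\end{lemma}
\begin{proof}
Let $u_R^{(t)}$ and $F^{(t)}$ be formed from block $j(t)$ with $x_t$ omitted. They are independent of $x_t$. We have $\Gamma = \Gamma_0 + \Gamma_1 - \Gamma_2$, where, with all sums over $t \in \mathcal{T}$,
$$ \Gamma_0 = \sum a_t \big( F_{j(t)} - F^{(t)} \big)(x_t), \qquad \Gamma_1 = \sum a_t F^{(t)}(x_t), \qquad \Gamma_2 = \sum a_t' F_{j(t)}(x_t').$$

\textit{The term $\Gamma_0$.} This is the sum of
$$ \Lambda_R(x_t) \left( T\big(u_R^{(t)} + h_R(x_t)\big) - T\big(u_R^{(t)}\big) \right)$$
over the pairs $(t,R)$ with $a_t = 1$ and $x_t \in R$. There are at least $q(3n/4 - m) \geq qn/4$ such pairs. Every term is nonnegative, since $T$ is nondecreasing and $h_R \Lambda_R \geq 0$. Call a pair with $x_t \in R$ \emph{bad}, regardless of $a_t$, if
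$$ |\Lambda_R(x_t)| < (1000d)^{-d} \qquad \mbox{or} \qquad |u_R^{(t)}| > 40 \sqrt b.$$
Fix $t$ and a shape, and let $R$ be the box of that shape containing $x_t$. Then $|\Lambda_R(x_t)|$ is a product of $d$ variables uniform on $[0,1]$, so the first event has probability at most $1/1000$. By Chebyshev's inequality the second has probability at most $1/1600$. By Markov's inequality, with probability at least $0.98$ there are at most $qn/8$ bad pairs. The term of a pair that is not bad equals $|\Lambda_R(x_t)| \geq 16 c_0$. Hence
\begin{equation}\label{e.g0}
\PP(\Gamma_0 \geq 2 c_0 qn) \geq 0.98.
\end{equation}

\textit{The term $\Gamma_1$.} By Lemma \ref{l.moments}, each $F^{(t)}(x_t)$ is centered with variance at most $bq$. Different blocks of $X$ are (unconditionally) independent, so $\sum F^{(t)}(x_t)$ has $L^2$ norm at most $\sqrt{J} B \sqrt{bq} \le \sqrt{nB} \sqrt{bq}$. By the Cauchy-Schwarz inequality, the expected sum of $|F^{(t)}(x_t)|$ over the deleted points is at most $\sqrt{mn} \sqrt{bq}$. Both $B$ and $m$ are at most $n \sqrt{\varepsilon}$ by \eqref{e.B}, and so
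\begin{equation}\label{e.g1}
\E |\Gamma_1| \le 2 n \varepsilon^{1/4} q \sqrt{B/K} \le 2 \sqrt{\eta} \, qn.
\end{equation}

\textit{The term $\Gamma_2$.} Let $\sigma = 1$ if $\Gamma_2 \geq 0$ and $\sigma = -1$ otherwise. We will apply Lemma~\ref{l.info} to $x_t'$ with $W_t = (X, x_{<t}', \sigma, a_t')$ and $\zeta = \sigma a_t'$. Since $x_t'$ is independent of $x_{<t}'$, and $X$ is independent of $X'$ given $\mathcal{M}$,
$$ \I(x_t'; X, x_{<t}') = \I(x_t'; X \mid x_{<t}') \le \I(x_t'; \mathcal{M} \mid x_{<t}') = \I(x_t; \mathcal{M} \mid x_{<t}) = \iota_t.$$
For the last equality, let $r = r_{j(t)}$. The entries of $\mathcal{M}$ before $M_r$ are functions of $x_{<t}$. Those after it are functions of $M_r$ and of $x_{r+1}, \dots, x_n$, and these points are independent of $x_1, \dots, x_r$. The chain rule now gives $\I(x_t';W_t) \le \iota_t + \iota_t'$, where
$$ \iota_t' = \I(x_t'; \sigma \mid X, x_{<t}') + \Ent(a_t').$$
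The first summands add up to at most $\Ent(\sigma) \le \log 2$. The average of $\PP(a_t'=0)$ over $1 \le t \le n$ is at most $\varepsilon$, and the binary entropy of a probability $p$ is at most $2\sqrt p$. Hence
$$ \sum \iota_t' \le \log 2 + 2 n \sqrt{\varepsilon} \le 4 n \sqrt{\varepsilon} \le 3n \qquad \mbox{and} \qquad \sum \sqrt{\iota_t'} \le 2 n \varepsilon^{1/4}.$$
Lemmas \ref{l.info} and \ref{l.cut} yield
\begin{equation}\label{e.g2}
\E |\Gamma_2| \le C q \sqrt{\frac BK} \sum \left( \sqrt{\iota_t} + \sqrt{\iota_t'} \right) + \frac qw \sum (\iota_t + \iota_t') \le \left( C \sqrt{\eta} + \frac 3w \right) qn.
\end{equation}

Recall that $3/w \le c_0/100$. We fix $\eta$ so small that \eqref{e.g1} and \eqref{e.g2} add up to at most $c_0 qn/50$. Then $|\Gamma_1| + |\Gamma_2| \le c_0 qn$ with probability at least $0.98$, and the lemma follows from \eqref{e.g0}.
\end{proof}

\subsection{Conclusion.}\label{s.conclusion} From now on $\eta$ and $\ell_0$ are fixed. Consider the discrepancy function
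\begin{equation}\label{e.Delta}
\Delta(z) = \sum_{t=1}^n a_t \left( \one_{[0,z)}(x_t) - |[0,z)| \right), \qquad \mbox{so that} \quad D(Y) = \frac{\|\Delta\|_\infty}{\# Y}.
\end{equation}
Let $\Delta_j$ be the part of this sum coming from segment $j$, and define $\Delta', \Delta_j'$ in the same way from $X'$. Let $\xi_0, \dots, \xi_{J+1}$ be independent random signs, independent of $(X,X')$. By the exchange property,
$$ Z = \Big\| \sum_{j=0}^{J+1} \xi_j (\Delta_j - \Delta_j') \Big\|_\infty \quad \mbox{has the same law as} \quad \|\Delta - \Delta'\|_\infty.$$
We test this sum against the Riesz product
$$ \Psi(z) = \prod_{j=1}^J \left( 1 + \theta \xi_j U_j(z) \right), \qquad \theta^2 = \frac{\kappa \ell 2^{\ell}}{qn},$$
where $0 < \kappa \le 1/2$ is a constant. Using $|U_j| \le q \tau$, $B \le K/\sqrt{\varepsilon}$ and $n \sqrt{\varepsilon} \geq m$, we find
$$ \theta^2 U_j^2 \le C \kappa \frac{\ell (K + qB)}{n} \le C \kappa \frac{\ell q K}{m} \le C \kappa \frac{k (\log k)^d}{m} \le C \kappa.$$
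We choose $\kappa$ so that this is at most $1$. Then $\Psi \geq 0$.

Let $\E_\xi$ denote the average over the signs alone. Then $\E_\xi [\xi_j \Psi]$ equals $\theta U_j$ for $1 \le j \le J$ and vanishes for $j \in \{0, J+1\}$. By \eqref{e.dual},
\begin{equation}\label{e.test}
4^{-d} 2^{-\ell} \theta \, \Gamma = \E_\xi \int \Psi \sum_{j=0}^{J+1} \xi_j (\Delta_j - \Delta_j') \le \E_\xi \left[ Z \int \Psi \right] \le \left( \E_\xi Z^2 \right)^{1/2} V^{1/2},
\end{equation}
where
$$ V = \E_\xi \left( \int \Psi \right)^2 = \iint \prod_{j=1}^J \left( 1 + \theta^2 U_j(y) U_j(z) \right) dy \, dz.$$
The $U_j$ depend only on the original sample, so they are independent. Lemma \ref{l.moments} gives $|\E\, U_j(y) U_j(z)| \le b N(y,z)$. This is at most $bq$, and it vanishes outside a set of pairs $(y,z)$ of measure at most $q 2^{-\ell}$. Since $\theta^2 J bq \le \kappa \ell$, we obtain
$$ \E V \le 1 + q 2^{-\ell} e^{\ell/2} \le 2,$$
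provided $\ell_0$ was chosen large. Thus $V \le 100$ with probability at least $0.98$. By Lemma \ref{l.gamma} and \eqref{e.test}, with probability at least $0.94$ over $(X,X')$,
$$ \left( \E_\xi Z^2 \right)^{1/2} \geq D_0 := \frac{c_0}{10} 4^{-d} 2^{-\ell} \theta q n = c \, q \sqrt{\frac{n \ell}{K}}.$$

The Khinchin-Kahane inequality with its sharp constant \cite{LO} states that the norm $Z$ of a random signed sum of vectors in a normed space satisfies $\E_\xi Z^2 \le 2 (\E_\xi Z)^2$. By the Paley-Zygmund inequality, $Z \geq \E_\xi Z/20$ with probability at least $0.95^2/2 > 0.45$ over the signs. Altogether,
$$ \PP\left( \|\Delta - \Delta'\|_\infty \geq D_0/30 \right) \geq 0.94 \cdot 0.45 > 2/5.$$
Since $\Delta$ and $\Delta'$ have the same law, $\|\Delta\|_\infty \geq D_0/60$ with probability at least $1/5$. On that event
$$ D(Y) \geq \frac{D_0}{60 n} \geq c \frac{q \sqrt{\ell}}{\sqrt{nK}} \geq c \frac{(\log k)^{d-1/2}}{\sqrt{nk}}.$$
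This proves Theorem \ref{t.lower}. \qed

\section{Proof of Theorem \ref{t.upper}}
We first show how to store a vector of counters that are usually small. We then construct procedures with such counters, for $d=1$ and for $d \geq 2$. We keep the notation $\varepsilon = m/n$ and $L = S/k$, and choose $K$ and $\ell$ anew. We may assume that $k$ exceeds a large constant: otherwise it suffices to keep every point, which gives $\E D(Y) \le C/\sqrt n$ \cite{Kie}.

\subsection{Storing.} Consider an \emph{ideal} online procedure whose state at time $t$ is a vector $\mathbf{c}(t) \in \mathbb{Z}^K$, with $\mathbf{c}(0) = 0$, and which has no limit on memory or deletions. Let $m^*$ be the number of points it deletes and let $\Delta$ be its discrepancy function \eqref{e.Delta}.

\begin{lemma}\label{l.store}
Suppose that $0 < \alpha \le 1/8$ and $\E e^{\alpha \|\mathbf{c}(t)\|_1} \le (3/\alpha)^K$ for all $t$. Then there is a rule with at most $m$ deletions and at most $4K \log_2 (1/\alpha) + 3 \log_2 n$ bits whose output, with probability at least $1 - 1/n$, is the ideal output together with $(m^* - m)_+$ further points. In particular,
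$$ \E D(Y) \le \frac 2n \Big( 1 + \E \|\Delta\|_\infty + \E (m^*-m)_+ \Big).$$
\end{lemma}
\begin{proof}
Let $\nu = \alpha^{-1} (K \log(3/\alpha) + 2 \log n)$. Follow the ideal procedure until $m$ points have been deleted or $\|\mathbf{c}(t)\|_1 > \nu$, and keep all later points. By Markov's inequality and a union bound over $t$, the second event has probability at most $1/n$. We have $1 + \nu/K \le 3 \alpha^{-2} n^{2/K}$, so the number of integer vectors with $\|\mathbf{c}\|_1 \le \nu$ is at most
$$ 2^K \binom{\lfloor \nu \rfloor + K}{K} \le \big( 2e (1 + \nu/K) \big)^K \le \alpha^{-4K} n^2.$$
With a count of the deletions and one absorbing state, there are at most $\alpha^{-4K} n^3$ states. The last claim holds because $\# Y \geq n/2$ and each further point changes $\Delta$ by at most $1$.
\end{proof}

Since $S \geq 10 \log n$, the term $3 \log_2 n$ is at most $S/2$. In both constructions we will have $\log(1/\alpha) \le CL$. The rule therefore fits into $S$ bits if $K \le c_* k$, where $c_* \le 1/16$ is a small constant depending on $d$.

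\subsection{Pacing.}\label{s.pacing} Let $d=1$. We use the bins of \cite{BS}, but we release the quota gradually and store only how far each bin lags behind. Put $\rho = \varepsilon/4$, and divide $[0,1)$ into $K \geq 2$ equal bins, where
\begin{equation}\label{e.bins}
K \log K \le \rho^2 n.
\end{equation}
Define
$$ Q = \left\lfloor (1-2\rho) \frac nK \right\rfloor \qquad \mbox{and} \qquad Q_t = \min\left( Q, \left\lfloor (1-\rho) \frac tK \right\rfloor \right).$$
Keep $x_t$ if and only if fewer than $Q_t$ points have so far been kept in its bin. Let $c_i(t) \geq 0$ be $Q_t$ minus the number of points kept in bin $i$ up to time $t$. If $N_i(s,t]$ denotes the number of arrivals in bin $i$ during $(s,t]$, then
$$ c_i(t) = \big( c_i(t-1) + Q_t - Q_{t-1} - N_i(t-1,t] \big)_+ = \max_{0 \le s \le t} \big( Q_t - Q_s - N_i(s,t] \big).$$
This is the recursion of a queue, and we use the standard martingale bound for it \cite{Kin}. We have $c_i(t) \le 1 + V_i(t)$, where
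$$ V_i(t) = \max_{0 \le s \le t} \left( (1-\rho) \frac{t-s}{K} - N_i(s,t] \right).$$
Since $1 - e^{-2\rho} \geq 2\rho(1-\rho)$, the exponential of $2\rho$ times the expression in parentheses is a supermartingale in the variable $t-s$. Hence $\PP(V_i(t) \geq y) \le e^{-2\rho y}$ for $y \geq 0$, and $\E e^{\rho c_i(t)} \le 2 e^{\rho} \le 3$.

The indicators of the events that $x_s$ lies in bin $i$ are negatively associated \cite{DR}. Thus the expectation of a product of nonnegative nonincreasing functions of disjoint groups of them is at most the product of the expectations. This gives $\E e^{\rho \|\mathbf{c}(t)\|_1} \le 3^K$, and Lemma \ref{l.store} applies with $\alpha = \rho$.

The quota stops growing before time $n$, which lets the bins catch up. If $c_i(n) \geq 1$, the maximum defining $c_i(n)$ is attained at some $s$ with $Q_s < Q_n = Q$. Then $Q_s > (1-\rho)s/K - 1$, and so $c_i(n) \le V_i(n) + 1 - \rho n/K$. For integers $y \geq 1$ we get
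\begin{equation}\label{e.final}
\PP(c_i(n) \geq y) \le e^{-2\rho^2 n/K} e^{-2\rho(y-1)}.
\end{equation}
By \eqref{e.bins}, it follows that $\E \|\mathbf{c}(n)\|_1 \le 1/\rho \le C \sqrt{n/K}$. Also $K \le 2 \rho n$, so
$$ m^* = n - KQ + \|\mathbf{c}(n)\|_1 \le 2 \rho n + K + \|\mathbf{c}(n)\|_1 \le m + \|\mathbf{c}(n)\|_1.$$

We finish as in \cite{BS}. The decisions depend only on the bins in which the points fall. Given these, the kept points are independent and uniform in their bins. Adding $c_i(n)$ new uniform points to bin $i$, for every $i$, changes $\Delta$ by at most $\|\mathbf{c}(n)\|_1$ and gives exactly $Q$ independent uniform points in each bin. The discrepancy function $\widetilde\Delta$ of the enlarged set vanishes at the endpoints of the bins. The Dvoretzky-Kiefer-Wolfowitz inequality \cite{Mas}, applied in each bin, gives
\begin{equation}\label{e.DKW}
\PP\big( \|\widetilde\Delta\|_\infty > y \big) \le 2K e^{-2y^2/Q}.
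\end{equation}
Hence $\E \|\Delta\|_\infty + \E (m^*-m)_+ \le C \sqrt{(n/K) \log K}$. The choice $K = \lfloor c_* k \rfloor$ satisfies \eqref{e.bins} because $k \log k \le 16 \rho^2 n$. Lemma \ref{l.store} now proves Theorem \ref{t.upper} for $d=1$.

For the Corollary, take instead $K = \lfloor m^2/(16 n \log n) \rfloor$, so that $\rho^2 n/K \geq \log n$. By \eqref{e.final} and \eqref{e.DKW}, with probability at least $1 - 3/n$ we have $\mathbf{c}(n) = 0$ and $\|\Delta\|_\infty \le \sqrt{Q \log n}$. In that case $m^* \le m$. The rule of Lemma \ref{l.store} uses $\mathcal{O}(K \log(n/m) + \log n)$ bits and, with probability at least $1 - 4/n$, achieves
$$ D(Y) \le \frac{\sqrt{Q \log n}}{KQ} \le \sqrt{\frac{2 \log n}{Kn}} \le 8 \frac{\log n}{m}.$$

\subsection{Balancing.} Let $d \geq 2$. We run the Haar strategy of \cite{DFGR} on boxes of large volume only. The tensor Haar basis consists of the products $H$ in which each factor is either the constant $1$ or some $h_I$. Let $\mu_H$ be the volume of the support of $H$. Two such functions belong to the same \emph{family} if, in each coordinate, their factors are both constant or are Haar functions of intervals of equal length. The supports within a family tile the cube.

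Let $\mathcal{H}$ consist of the nonconstant $H$ with $\mu_H \geq 2^{-\ell}$. It is a union of $p \le (\ell+2)^d$ families, and $K = \# \mathcal{H}$ is comparable to $\ell^{d-1} 2^{\ell}$. Take the largest $\ell$ with $K \le c_* k$. Then $K$ is comparable to $k$ and $\ell$ to $\log k$. The counters are $c_H(t) = \sum_{s \le t} a_s H(x_s)$, and $x_t$ is kept with probability $\pi_t(x_t)$, where
$$ \pi_t = 1 - \frac{\varepsilon}{2} - \frac{\varepsilon}{2p} \sum_{H \in \mathcal{H}} \sgn(c_H(t-1)) H, \qquad \sgn(0) = 0.$$
Note that $1 - \varepsilon \le \pi_t \le 1$ and $\int \pi_t = 1 - \varepsilon/2$. Thus $m^*$ is binomial with mean $m/2$, and $\E(m^*-m)_+ \le \operatorname{Var}(m^*)/(2m) \le 1$. Exponential moments of a single counter were bounded in \cite{DFGR}. To bound the memory we need a joint estimate.

\begin{lemma}\label{l.joint}
Let $\alpha = \varepsilon/(4p)$. For every $A \subset \mathcal{H}$ and every $t$,
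$$ \phi_A(t) = \exp\Big( \alpha \sum_{H \in A} |c_H(t)| \Big) \qquad \mbox{satisfies} \qquad \E \phi_A(t) \le (2/\alpha)^{\# A}.$$
\end{lemma}
\begin{proof}
Write $\mu(A) = \sum_{H \in A} \mu_H$ and condition on the past before time $t$. Let $A_0$ be the set of $H \in A$ with $c_H(t-1) = 0$, and let $A_1 = A \setminus A_0$. The sum in the exponent changes by $a_t f(x_t)$, where
$$ f = f_0 + f_1, \qquad f_0 = \sum_{H \in A_0} |H|, \qquad f_1 = \sum_{H \in A_1} \sgn(c_H(t-1)) H.$$
We have $f_0 + |f_1| \le p$ and $\alpha p \le 1/8$. By orthogonality,
$$ \int \pi_t f \le \mu(A_0) - 2 \alpha \mu(A_1) \qquad \mbox{and} \qquad \int f^2 \le 2p \mu(A_0) + \mu(A_1).$$
The conditional expectation of $e^{\alpha a_t f(x_t)}$ is therefore at most
$$ 1 + \alpha \int \pi_t f + \alpha^2 \int f^2 \le 1 - \alpha^2 \mu(A) + 2 \alpha \mu(A_0).$$
If $H \in A_0$, then $\phi_A(t-1) = \phi_{A \setminus \{H\}}(t-1)$. Consequently,
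$$ \E \phi_A(t) \le \left( 1 - \alpha^2 \mu(A) \right) \E \phi_A(t-1) + 2 \alpha \sum_{H \in A} \mu_H \, \E \phi_{A \setminus \{H\}}(t-1).$$
Since $\alpha^2 \mu(A) \le \alpha^2 p < 1$, the claim follows by induction on $t$, simultaneously for all sets $A$.
\end{proof}

Thus Lemma \ref{l.store} applies, and $\log(1/\alpha) \le CL$ because $d \geq 2$. It remains to show that $\E \|\Delta\|_\infty \le C D_1$, where
$$ D_1 = \sqrt{n \ell^d 2^{-\ell}} \qquad \mbox{is comparable to} \qquad (\log k)^{d-1/2} \sqrt{n/k}.$$
The hypothesis on $k$ gives
\begin{equation}\label{e.room}
D_1 \geq c \, \ell^{d-1/2} (\log n)^{d+3/2}/\varepsilon.
\end{equation}

\subsection{Bounding.} As in \cite{EJJ}, we treat low and high frequencies separately. Expand
$$ \one_{[0,z)} - |[0,z)| = \sum_{H \in \mathcal{H}} \beta_H(z) H + g_z,$$
where $g_z$ is orthogonal to $\mathcal{H}$ and to the constants. In each family of the full Haar basis at most one coefficient $\beta_H(z) = \mu_H^{-1} \int_{[0,z)} H$ is nonzero, and $|\beta_H(z)| \le 1$. There are at most $C (j+1)^{d-1}$ families with $\mu_H = 2^{-j}$. Hence
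$$ \|g_z\|_\infty \le p+1, \qquad \|g_z\|_2^2 \le C \ell^{d-1} 2^{-\ell},$$
and
$$ |\Delta(z)| \le p \max_{H \in \mathcal{H}} |c_H(n)| + |G(g_z)|, \qquad \mbox{where} \quad G(g) = \sum_{t=1}^n a_t g(x_t).$$
By Lemma \ref{l.joint} and \eqref{e.room}, the first term has expectation at most
$$ p \alpha^{-1} \log(2K/\alpha) \le C \ell^{2d} (\log n)/\varepsilon \le C D_1.$$

If $g$ is orthogonal to $\mathcal{H}$ and to the constants, then $\int \pi_t g = 0$. Thus $G(g)$ is a sum of martingale differences bounded by $\|g\|_\infty$, with conditional variances at most $\|g\|_2^2$. For a finite collection $\mathcal{G}$ of such functions, Bernstein's inequality for martingales \cite{Fre} gives
\begin{equation}\label{e.max}
\E \max_{g \in \mathcal{G}} |G(g)| \le C \sqrt{n \log(2 \# \mathcal{G})} \, \max_{g \in \mathcal{G}} \|g\|_2 + C \log(2 \# \mathcal{G}) \max_{g \in \mathcal{G}} \|g\|_\infty.
\end{equation}
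Let $z^{(j)}$ be $z$ rounded down to the grid $2^{-j} \mathbb{Z}^d$, and let $r = \lceil \log_2 n \rceil$. We apply \eqref{e.max} to the functions $g_{z^{(\ell)}}$, and then, for $\ell < j \le r$, to the differences $g_{z^{(j)}} - g_{z^{(j-1)}}$. There are at most $(2^j+1)^d$ differences at level $j$. Each has squared $L^2$ norm at most $d 2^{-j}$, because $g_z$ is an orthogonal projection of $\one_{[0,z)}$. Summing and using \eqref{e.room}, we obtain
$$ \E \max_z |G(g_{z^{(r)}})| \le C D_1 + C \sum_{j > \ell} \sqrt{n j 2^{-j}} + C p r^2 \le C D_1.$$
Finally, every box $[0,z)$ lies between two boxes with corners in $2^{-r} \mathbb{Z}^d$ whose volumes differ by at most $d/n$. So $\|\Delta\|_\infty$ exceeds the maximum of $|\Delta|$ over this grid by at most $d$. This gives $\E \|\Delta\|_\infty \le C D_1$ and proves Theorem \ref{t.upper}. \qed \\

\textbf{Remark.} For $d=1$, all three results hold for samples from any known continuous distribution on the real line. The distribution function and the quantile function convert rules in both directions at no cost in memory. \\

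\textbf{Remark.} For $d \geq 2$ the upper bound stops a power of $\log n$ short of $k = m^2/n$, and we do not determine the optimal discrepancy in the remaining window. We also do not know whether the probability $1/5$ in Theorem \ref{t.lower} can be replaced by one that tends to $1$ as $k \to \infty$.

\end{document}
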